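# Derandomized Pauli measurements with optimal dependence on the weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to choose single-qubit measurements for estimating $L$ given Pauli observables of weight at most $w$. The derandomization procedure of Huang, Kueng and Preskill is guaranteed to match uniformly random measurements, which use of order $3^w\log(L)/\varepsilon^2$ copies. We give a deterministic polynomial-time procedure that keeps this guarantee and also competes with the best distribution of measurements. Suppose that some distribution, unknown to the procedure, measures every observable with probability at least $1/\tau$. For fixed $\tau>2$, the factor $3^w$ then drops to $O\big(w^{\tau-2}(\log w)^{(3-\tau)/2}\big)$. It is linear in $w$ if three settings cover the observables, and subexponential whenever $\tau=o(w)$. Assuming the Unique Games Conjecture and $\mathsf{NP}\not\subseteq\mathsf{BPP}$, no efficient single-qubit protocol, adaptive or not, improves the polynomial bound by more than a factor depending on $\tau$.

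## I. Introduction

Variational quantum algorithms spend much of their running time estimating Pauli expectation values. On near-term hardware, the cheapest readout measures each qubit in the $X$, $Y$ or $Z$ basis. One such setting can serve many observables, so the number of state preparations depends strongly on how the settings are chosen.

For $L$ observables of weight at most $w$, uniformly random settings reach accuracy $\varepsilon$ with $O(3^w\log(L)/\varepsilon^2)$ copies [2, 3]. We call the factor in front of $\log(L)/\varepsilon^2$ the *overhead*. Huang, Kueng and Preskill (HKP) [1] showed how to compute deterministic settings whose confidence bound is no worse than the average over random ones. They also pointed out that their greedy procedure need not be close to optimal.

The natural benchmark is the *cover number* of the list. This is the least $\tau$ such that some distribution of settings measures each observable with probability at least $1/\tau$. With unlimited computation, overhead $O(\tau)$ is attainable. The HKP algorithm can be exponentially worse: Appendix A gives a list with $\tau=3$ on which it needs $3^w$ measurements.

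In this paper, we determine how much of this gap an efficient procedure can close. Our deterministic algorithm satisfies the HKP guarantee on every input. In addition, its overhead is

$$
O\big(w^{\tau-2}(\log w)^{(3-\tau)/2}\big)\ \text{ for fixed }\tau>2,
\qquad
(w/\tau)^{(1+o(1))(\tau-2)}\ \text{ for }3\le\tau=o(w).
$$

These bounds are unconditional. Under the Unique Games Conjecture (UGC) [17] and $\mathsf{NP}\not\subseteq\mathsf{BPP}$, we prove matching lower bounds for all efficient single-qubit protocols. We also show that exponential overhead is then unavoidable for $\tau=\Omega(w)$. A proof of the UGC was recently announced [18]; we keep it as an explicit hypothesis.

Many other measurement schemes perform well numerically, including locally biased shadows [4], ShadowGrouping [5, 6] and schemes with shallow circuits [7, 8]. Shots can be allocated optimally within a given library of settings, but finding the best new setting is NP-hard and is done heuristically [8]. Fractional colorings bound single-copy sample complexities [9, 10], without giving an efficient design for general lists. Entangled measurements on pairs of copies remove the dependence on the weight [11], but lie outside our model.

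The strongest earlier guarantees known to us come from constraint satisfaction and graph coloring, because measuring an observable amounts to satisfying a conjunction. The Max-CSP algorithm of Ref. [12], combined with multiplicative weights, gives overhead $O(\tau3^w/w)$. Semidefinite coloring [13] gives a fractional power of $L$. The closest work is the recent analysis of Boolean Gaussian rounding by Makarychev [14] and Bakshi [15]. If only two of the three Pauli labels occur on each qubit, Eq. (2) of Ref. [14] implies a randomized design with overhead $w^{\tau-1+o(1)}$ for fixed $\tau$. We allow all three labels, remove the randomness, lower the exponent to $\tau-2$, and show that this exponent and the accompanying power of the logarithm are optimal.

Section II fixes notation and justifies the benchmark. Section III constructs correlated random measurements, which are derandomized in Sec. IV. Section V states the lower bound and Sec. VI concludes. Examples and the remaining proofs are in the appendices.

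## II. Statistical background

We use the notation of Ref. [1]. Let $\mathbf O=[\mathbf o_1,\dots,\mathbf o_L]$ be non-identity strings in $\{I,X,Y,Z\}^n$, each with at most $w$ non-identity labels, and let $O_\ell$ be the corresponding operators. A measurement $\mathbf p\in\{X,Y,Z\}^n$ *hits* $\mathbf o_\ell$, written $\mathbf o_\ell\vartriangleright\mathbf p$, if it agrees with all non-identity labels of $\mathbf o_\ell$.

For a schedule $\mathbf P=[\mathbf p_1,\dots,\mathbf p_M]$, let $h(\mathbf o_\ell;\mathbf P)$ be the number of hits. Given $\varepsilon\in(0,1)$, put $\nu=1-e^{-\varepsilon^2/2}\ge\varepsilon^2/3$. In algorithms we take $\nu$ to be rational. The *confidence bound* is

$$
\mathrm{Conf}_\varepsilon(\mathbf O;\mathbf P)=\sum_{\ell=1}^L(1-\nu)^{h(\mathbf o_\ell;\mathbf P)} .
$$

**Lemma 1** (Lemma 1 in Ref. [1]). *If $\mathrm{Conf}_\varepsilon(\mathbf O;\mathbf P)\le\delta/2$, then for every state $\rho$, empirical averages estimate all $\mathrm{tr}(O_\ell\rho)$ within $\varepsilon$ with probability at least $1-\delta$.*

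The main result of HKP, their Theorem 2, provides a schedule whose confidence bound is at most its expectation under uniformly random $\mathbf P$. This expectation is at most $L(1-\nu3^{-w})^M$.

We define the cover number $\tau(\mathbf O)$ by

$$
\frac1{\tau(\mathbf O)}=\max_Q\min_\ell\Pr_{\mathbf p\sim Q}[\mathbf o_\ell\vartriangleright\mathbf p]
=\min_\pi\max_{\mathbf p}\sum_\ell\pi_\ell\,\mathbf 1\{\mathbf o_\ell\vartriangleright\mathbf p\}. \tag{1}
$$

Here $Q$ and $\pi$ are probability distributions, and the second equality is the minimax theorem.

Two observables *conflict* if they carry different non-identity labels on some qubit. A set without conflicts is hit by a single measurement, so $\tau(\mathbf O)$ is the fractional chromatic number of the conflict graph. It is at most $\min\{3^w,L\}$, and at most the number of groups in any qubit-wise commuting partition.

The cover number also constrains more general strategies. A *single-qubit protocol* processes copies one at a time, performs arbitrary adaptively chosen single-qubit measurements, and uses any estimator. It *fails* if some estimate is off by more than $\varepsilon$. The next lemma adapts the argument of Ref. [10] to this model.

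**Lemma 2** (Benchmark). *Let $\varepsilon\le1/6$, $\rho_0=I/2^n$ and $\rho_\ell=(I+3\varepsilon O_\ell)/2^n$. Every single-qubit protocol that uses at most $M$ copies fails with probability at least $\frac14\exp(-9\varepsilon^2M/\tau(\mathbf O))$ on one of $\rho_0,\dots,\rho_L$.*

The proof is in Appendix B1. Sampling from an optimal $Q$ needs only $O(\tau(\mathbf O)\log(L/\delta)/\varepsilon^2)$ copies. So the cover number determines the sample complexity of each list up to a factor $\log L$.

## III. Correlated random Pauli measurements

We replace the optimization over $Q$ by a version of the standard semidefinite relaxation for conjunctions [12, 16]. It has a unit vector $\mathbf u_0$, a vector $\mathbf u_{k,a}$ for each qubit $k$ and label $a\in\{X,Y,Z\}$, and a vector $\mathbf z_\ell$ for each observable. It maximizes $q$ subject to

$$
\begin{aligned}
&\|\mathbf u_{k,a}\|\le1,\qquad\|\mathbf u_{k,a}-\mathbf u_{k,b}\|\le1,\qquad
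\|\mathbf z_\ell\|^2=\langle\mathbf z_\ell,\mathbf u_0\rangle=q,\\
&\langle\mathbf z_\ell,\mathbf u_{k,a}-\mathbf u_{k,b}\rangle=q\qquad\text{whenever }\mathbf o_\ell[k]=a\ne b .
\end{aligned}\tag{2}
$$

Every $q\in(0,1/\tau(\mathbf O)]$ is feasible. To see this, draw $\mathbf p$ from an optimal $Q$ and regard random variables as vectors in $L^2$. Take $\mathbf u_0=1$ and $\mathbf u_{k,a}=\mathbf 1\{\mathbf p[k]=a\}$. Let $\mathbf z_\ell$ be $\mathbf 1\{\mathbf o_\ell\vartriangleright\mathbf p\}$ times an independent Bernoulli variable that lowers its mean to $q$.

Take a solution with $q=1/(r+2)$, where $r>0$, and choose $s>0$. Draw a standard Gaussian vector $\mathbf g$ in $\mathbf u_0^\perp$. Give each qubit $k$ a label $a$ with the largest score

$$
S_{k,a}=\langle\mathbf g+T\mathbf u_0,\mathbf u_{k,a}\rangle,\qquad T=s\sqrt{1+1/r}. \tag{3}
$$

Shifting along $\mathbf u_0$ is an idea of Charikar, Makarychev and Makarychev [16]. Conditioning on a Gaussian tail event, as we do next, goes back to Ref. [13]. The optimal exponent comes from the particular shift in Eq. (3).

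Write $\Phi$ for the standard normal distribution function and $\bar\Phi=1-\Phi$.

**Lemma 3** (Rounding). *For every $\ell$ there is an event $A_\ell$ of probability $\bar\Phi(s\sqrt r)$ such that*

$$
\Pr[S_{k,b}\ge S_{k,a}\mid A_\ell]\le\bar\Phi(s)\qquad\text{whenever }\mathbf o_\ell[k]=a\ne b .
$$

The proof is in Appendix B2. Let $N_\ell$ count the pairs $(k,b)$ with $\mathbf o_\ell[k]=a\neq b$ and $S_{k,b}\ge S_{k,a}$. Then $N_\ell$ bounds the number of wrong labels on the support of $\mathbf o_\ell$, and $\mathbb E[N_\ell\mid A_\ell]\le2w\bar\Phi(s)$.

When $\tau$ grows with $w$, it pays to tolerate a few wrong labels and correct them by chance. For an integer $0\le D\le w/2$, define $s_D>0$ and $b_D$ by

$$
\bar\Phi(s_D)=\frac{2D+1}{4w},\qquad b_D=\Big(1-\frac Dw\Big)^{w-D}\Big(\frac D{2w}\Big)^D,\qquad b_0=1 .
$$

After rounding with $s=s_D$, independently replace each label, with probability $D/w$, by a uniformly random different label. Given the scores, the resulting measurement hits $\mathbf o_\ell$ with probability at least

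$$
b_D\,\mathbf 1_{A_\ell}\,(D+1-N_\ell). \tag{4}
$$

Indeed, with $j\le D$ wrong labels the probability is at least $b_D2^{D-j}\ge b_D(D+1-j)$. With more than $D$ wrong labels, expression (4) is not positive.

By Lemma 3, the expectation of (4) is at least $\frac12b_D\bar\Phi(s_D\sqrt r)$. For $\tau>2$ we therefore define

$$
\Gamma(w,\tau)=\min_{0\le D\le w/2}\ \frac4{b_D\,\bar\Phi\big(s_D\sqrt{\tau-2}\big)} . \tag{5}
$$

If $\tau(\mathbf O)\le\tau$, we have constructed a random measurement that hits every observable with probability at least $2/\Gamma(w,\tau)$. Appendix B3 proves the following estimates.

**Lemma 4** (Size of the overhead).

1. *For all $\tau\ge3$, $\ \Gamma(w,\tau)\le8(2w)^{\tau-2}$.*
2. *For fixed $\tau>2$ and $w\to\infty$, $\ \Gamma(w,\tau)=O\big(w^{\tau-2}(\log w)^{(3-\tau)/2}\big)$.*
3. *Uniformly in $\tau\ge3$ as $x=w/\tau\to\infty$, $\ \log\Gamma(w,\tau)\le(\tau-2)\big(\log x+O(\log\log x)\big)$.*

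## IV. Derandomized Pauli measurements

The labels in Eq. (3) are correlated, so hitting probabilities no longer factorize over qubits. Expression (4), however, is a sum of terms that each depend on at most two linear functions of $\mathbf g$. After discretization, its conditional expectations can be computed exactly. We can thus fix first the coordinates of $\mathbf g$ and then the label replacements, in the spirit of earlier derandomizations of semidefinite rounding [19].

**Lemma 5** (One good measurement). *Given $\mathbf O$ and a rational probability vector $\pi$, a deterministic polynomial-time algorithm finds $\mathbf p$ such that*

$$
\sum_\ell\pi_\ell\,\mathbf 1\{\mathbf o_\ell\vartriangleright\mathbf p\}\ge\frac1{\Gamma(w,\tau)}\qquad\text{for every }\tau>2\text{ with }\tau\ge\tau(\mathbf O).
$$

Appendix B4 gives the proof, including the treatment of numerical precision. We use this routine inside a multiplicative weights loop [20].

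> **Algorithm 1**
>
> **Input:** observables $\mathbf O$, budget $M$, accuracy $\varepsilon$.
>
> 1. Start with the empty schedule $\mathbf P$.
> 2. Repeat $M$ times: set $\pi_\ell\propto(1-\nu)^{h(\mathbf o_\ell;\mathbf P)}$ and append the measurement from Lemma 5.
> 3. Compute the HKP schedule of length $M$.
>
> **Output:** the schedule $\mathbf P^\sharp$ with the smaller confidence bound.

**Theorem 1** (Improved derandomization promise). *Algorithm 1 is deterministic and runs in time polynomial in $n$, $L$, $M$ and the bit length of $\nu$. For every $\tau>2$ with $\tau\ge\tau(\mathbf O)$,*

$$
\mathrm{Conf}_\varepsilon(\mathbf O;\mathbf P^\sharp)\le\min\Big\{\mathbb E_{\mathbf P}\big[\mathrm{Conf}_\varepsilon(\mathbf O;\mathbf P)\big],\ L\Big(1-\frac\nu{\Gamma(w,\tau)}\Big)^M\Big\},
$$

*where the expectation is over uniformly random schedules. In particular, all $L$ expectation values are estimated within $\varepsilon$ with probability at least $1-\delta$ as soon as*

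$$
M\ge3\min\{3^w,\Gamma(w,\tau)\}\,\frac{\log(2L/\delta)}{\varepsilon^2}.
$$

*Proof.* The empty schedule has confidence bound $L$. Appending $\mathbf p$ multiplies the bound by $1-\nu\sum_\ell\pi_\ell\mathbf 1\{\mathbf o_\ell\vartriangleright\mathbf p\}$, which is at most $1-\nu/\Gamma(w,\tau)$ by Lemma 5. Step 3 and Theorem 2 of Ref. [1] give the other term in the minimum. The last claim follows from Lemma 1 and $\nu\ge\varepsilon^2/3$. ∎

The algorithm receives neither $\tau$ nor a cover, and the degree of its running time does not depend on $w$ or $\tau$. For example, if the observables split into three qubit-wise commuting groups, then $3^w$ is replaced by $16w$ without finding the groups.

## V. Limits of efficient measurement design

Theorem 1 still leaves a gap between $\Gamma(w,\tau)$ and the statistical optimum $\tau$. We now show that this gap is computational. Call a single-qubit protocol *efficient* if a classical randomized polynomial-time algorithm specifies its measurements and computes its estimates. For a standard Gaussian $G$, let

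$$
\Lambda(w,\tau)=\mathbb E\Big[\Phi\big(G/\sqrt{\tau-2}\big)^w\Big]. \tag{6}
$$

**Theorem 2** (Optimality). *Assume the UGC. Fix $w\ge2$, $\tau>2$ and a rational $\varepsilon\in(0,1/6]$.*

1. *For every $\zeta>0$, it is NP-hard under randomized reductions to distinguish weight-$w$ lists with $\tau(\mathbf O)\le\tau$ from those with $\tau(\mathbf O)\ge1/(\Lambda(w,\tau)+\zeta)$.*
2. *Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no efficient single-qubit protocol has failure probability at most $1/L$ on all states and all sufficiently long weight-$w$ lists with $\tau(\mathbf O)\le\tau$, while using at most $\log(L)/\big(36\,\Lambda(w,\tau)\,\varepsilon^2\big)$ copies.*

The proof is in Appendix C. For $\tau=3$ we have $1/\Lambda=w+1$, compared with $\Gamma\le16w$. The general comparison is given by the next lemma, proved in Appendix B3.

**Lemma 6.**

1. *For fixed $\tau>2$ and $w\to\infty$, $\ 1/\Lambda(w,\tau)=\Omega\big(w^{\tau-2}(\log w)^{(3-\tau)/2}\big)$.*
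2. *Uniformly in $\tau\ge3$ as $x=w/\tau\to\infty$, $\ \log(1/\Lambda(w,\tau))\ge(\tau-2)\big(\log x-O(\log\log x)\big)$.*
3. *For all $\tau>2$, $\ \Lambda(w,\tau)\le e^{-(\tau-2)/2}+\Phi(1)^w$.*

Combining the two theorems with Lemmas 4 and 6 gives the following.

**Corollary 1.** *Assume the UGC and $\mathsf{NP}\not\subseteq\mathsf{BPP}$. Consider lists of weight at most $w$ and cover number at most $\tau$, with fixed rational accuracy $\varepsilon\le1/6$, failure probability $1/L$, and $L\to\infty$. The least overhead of an efficient single-qubit protocol is*

| Cover number | Optimal efficient overhead |
|---|---|
| fixed $\tau>2$ | $\Theta\big(w^{\tau-2}(\log w)^{(3-\tau)/2}\big)$ |
| $3\le\tau=o(w)$ | $(w/\tau)^{(1+o(1))(\tau-2)}$ |
| $\tau=\Omega(w)$ | $e^{\Theta(w)}$ |

*Algorithm 1 attains the stated bound in each case.*

## VI. Conclusion and outlook

Derandomizing a correlated ensemble gives a guarantee in terms of the best distribution of Pauli measurements. For bounded cover number, the overhead falls from exponential to polynomial in the weight. Under the stated complexity assumptions, this polynomial is optimal even if adaptivity and arbitrary single-qubit bases are allowed. The quantum operations and the estimators are the same as in Ref. [1].

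We have not optimized the classical running time or tested the method numerically. For lists whose cover number exceeds their weight, as is common for molecular Hamiltonians, we claim no gain over the HKP guarantee. It remains open to find the exact exponential rate when $\tau$ is proportional to $w$, and to extend the guarantee to shallow entangling circuits.

## Appendix A: Illustrative examples

### 1. Many global observables and three hidden settings

Identify $\{X,Y,Z\}$ with $\mathbb Z_3$. Take $3w$ qubits $(j,b)$ with $j\in\{1,\dots,w\}$ and $b\in\mathbb Z_3$, ordered by the block index $j$. For $c\in\mathbb Z_3^w$ and $a\in\mathbb Z_3$, the observable $(c,a)$ carries label $c_j$ on qubit $(j,c_j+a)$ for each $j$, and identities elsewhere. Thus $L=3^{w+1}$.

The measurement with label $b-a$ on each qubit $(j,b)$ hits all observables $(c,a)$. All three labels occur on each qubit, so $\tau(\mathbf O)=3$. At fixed $\varepsilon$ and $\delta$, Theorem 1 needs $O(w^2)$ copies.

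Now run the HKP algorithm, breaking ties by a fixed order of the labels. We claim that each of its measurements is constant on every block.

The shift $(j,b)\mapsto(j,b+1)$ permutes the observables. Suppose that all choices made before the current block are invariant under this shift. No observable acts on two qubits of one block, so the three decisions in the block do not affect one another. By symmetry, the cost differences between labels are the same for all three qubits. They therefore receive the same label, and the claim follows by induction.

A measurement that is constant on blocks hits exactly three observables. Hence the HKP algorithm leaves some observable unmeasured whenever $M<3^w$.

Independent biased labels do no better. Let $m_{j,a}=\sum_{b}\Pr[\mathbf p[(j,b)]=b-a]$. Then $\sum_am_{j,a}=3$, so $\prod_a\prod_jm_{j,a}\le1$. For some $a$, the hitting probabilities of the $3^w$ observables $(c,a)$ therefore sum to $\prod_jm_{j,a}\le1$.

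### 2. All observables on $w$ qubits (non-example)

For $\mathbf O=\{X,Y,Z\}^w$, each measurement hits one observable and $\tau(\mathbf O)=3^w$. By Lemma 2, no single-qubit protocol avoids the factor $3^w$. An improved guarantee must therefore depend on more than the weights.

## Appendix B: Additional details and proofs

### 1. Proof of Lemma 2

Let $\pi$ attain the minimum in Eq. (1). Consider a pure product state $\psi$ with Bloch vectors $\beta_k$. Choose independent labels with $\Pr[\mathbf p[k]=a]=\beta_k[a]^2$. Then $\langle\psi|O_\ell|\psi\rangle^2=\Pr[\mathbf o_\ell\vartriangleright\mathbf p]$, and hence

$$
\sum_\ell\pi_\ell\langle\psi|O_\ell|\psi\rangle^2\le1/\tau(\mathbf O). \tag{7}
$$

Given the earlier outcomes, the measurement of one copy is a POVM whose elements are tensor products. After refinement, each element is proportional to a pure product state $\psi$. Its likelihood ratio between $\rho_\ell$ and $\rho_0$ is $1+3\varepsilon a_\ell$, where $a_\ell=\langle\psi|O_\ell|\psi\rangle$ has mean zero under $\rho_0$.

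We have $-\log(1+x)\le-x+x^2$ for $|x|\le\frac12$. So this copy contributes at most $9\varepsilon^2\,\mathbb E_0a_\ell^2$ to the relative entropy $\mathrm{KL}(P_0\|P_\ell)$ between the transcript distributions. By the chain rule and Eq. (7), some $\ell$ has $\mathrm{KL}(P_0\|P_\ell)\le9\varepsilon^2M/\tau(\mathbf O)$.

Let $E$ be the event that the $\ell$-th estimate lies in $[-\varepsilon,\varepsilon]$. The protocol fails on $\rho_0$ outside $E$, and on $\rho_\ell$ inside $E$. The Bretagnolle–Huber inequality $P_0(E^c)+P_\ell(E)\ge\frac12e^{-\mathrm{KL}(P_0\|P_\ell)}$ completes the proof. ∎

### 2. Proof of Lemma 3

Put $\lambda=q/(1-q)=1/(r+1)$, so that $T=s/\sqrt{1-\lambda}$. The vector

$$
\mathbf v=\frac{\mathbf z_\ell-q\mathbf u_0}{\sqrt{q(1-q)}}
$$

has unit length and is orthogonal to $\mathbf u_0$. Define $G_\ell=\langle\mathbf g,\mathbf v\rangle$ and $A_\ell=\{G_\ell\ge s\sqrt r\}$.

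Let $\mathbf e=\mathbf u_{k,a}-\mathbf u_{k,b}$ and write $\langle\mathbf e,\mathbf u_0\rangle=1-x$. The constraints (2) give $\langle\mathbf e,\mathbf v\rangle=\sqrt\lambda\,x$. Let $\sigma$ be the norm of the component of $\mathbf e$ orthogonal to $\mathbf u_0$ and $\mathbf v$. Since $\|\mathbf e\|\le1$,

$$
0\le\sigma^2\le2x-(1+\lambda)x^2 .
$$

In particular, $0\le x\le2/(1+\lambda)$. For a standard Gaussian $G'$ independent of $G_\ell$,

$$
S_{k,a}-S_{k,b}=T(1-x)+\sqrt\lambda\,x\,G_\ell+\sigma G'.
$$

On $A_\ell$ we have $\sqrt\lambda\,G_\ell\ge s\sqrt{1-\lambda}$, and therefore

$$
S_{k,a}-S_{k,b}\ge\mu+\sigma G',\qquad\mu=\frac{s(1-\lambda x)}{\sqrt{1-\lambda}}\ge\frac s2\sqrt{1-\lambda}>0. \tag{8}
$$

The identity

$$
(1-\lambda x)^2-(1-\lambda)\big(2x-(1+\lambda)x^2\big)=(1-x)^2
$$

shows that $\mu\ge s\sigma$, whatever the value of $x$. Hence $\Pr[\mu+\sigma G'\le0]\le\bar\Phi(s)$. ∎

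### 3. Proofs of Lemmas 4 and 6

Write $r=\tau-2$.

*Fixed $\tau$.* For $s\ge0$ we have $\bar\Phi(s)\asymp e^{-s^2/2}/(1+s)$. With $u=\bar\Phi(s)$, this gives

$$
\bar\Phi(s\sqrt r)\asymp u^r\big(\log(e/u)\big)^{(r-1)/2}, \tag{9}
$$

with constants depending only on $r$. Equation (9) also holds for $s<0$, where both sides are of order one. Taking $D=0$ and $u=1/(4w)$ proves Lemma 4(2).

For independent standard Gaussians, $\Lambda=\Pr[G\ge\sqrt r\max_{j\le w}G_j]$. The variable $\bar\Phi(\max_jG_j)$ is the minimum of $w$ uniform variables, so its density is at most $we^{-wu/2}$. Substituting $u=t/w$ and using Eq. (9),

$$
\Lambda\le C_r\,w^{-r}\int_0^wt^r\big(\log(ew/t)\big)^{(r-1)/2}e^{-t/2}\,dt .
$$

The ratio $\log(ew/t)/\log(ew)$ and its inverse are both at most $1+|\log t|$. The integral is therefore $O((\log w)^{(r-1)/2})$, which proves Lemma 6(1).

*Uniform upper bounds.* Craig's formula states that $2\bar\Phi(s)=\frac2\pi\int_0^{\pi/2}e^{-s^2/(2\sin^2\theta)}d\theta$ for $s\ge0$. For $r\ge1$, Jensen's inequality then gives $2\bar\Phi(s\sqrt r)\ge(2\bar\Phi(s))^r$. Thus

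$$
\Gamma(w,\tau)\le\frac8{b_D}\Big(\frac{2w}{2D+1}\Big)^r .
$$

The choice $D=0$ proves Lemma 4(1).

For Lemma 4(3), take $D=\lfloor r/\log x\rfloor$, which is at most $w/2$ for large $x$. Since $w\le3rx$, we have $2w/(2D+1)\le6x\log x$. If $D\ge1$, then

$$
1/b_D\le(2ew/D)^D\le(12e\,x\log x)^{r/\log x}=e^{O(r)} .
$$

The claim follows.

*Uniform lower bounds.* For $s\ge0$, splitting Eq. (6) at $G=s\sqrt r$ gives

$$
\Lambda\le e^{-rs^2/2}+\Phi(s)^w .
$$

The choice $s=1$ proves Lemma 6(3). For Lemma 6(2), choose $s$ with $\bar\Phi(s)=(\log x)/x$. Then $s^2/2=\log x-O(\log\log x)$ and $\Phi(s)^w\le x^{-\tau}$. ∎

### 4. Proof of Lemma 5

If the conflict graph is bipartite, measure the heavier color class. This hits weight at least $\frac12\ge1/\Gamma$.

Otherwise the graph has an odd cycle of length $c\le L$. Each measurement hits at most $(c-1)/2$ of its vertices, so $2+2/L\le\tau(\mathbf O)\le L$. Since $\Gamma$ is nondecreasing in $\tau$, it suffices to treat $\tau=\tau(\mathbf O)$. Let $\Delta=(nL)^{-C}$ for a sufficiently large absolute constant $C$.

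*Solving the relaxation.* Add the constraint $q\le1/(2+2/L)$ to (2). The value $1/\tau$ remains feasible, and the feasible Gram matrices form a bounded set.

There is also an explicit strictly feasible point. In the construction following Eq. (2), use uniform $\mathbf p$ and $q=3^{-n}/2$, and add an independent uniform $\pm\frac14$ to each $\mathbf u_{k,a}$. All inequalities are then strict, and the random variables are linearly independent.

We can therefore apply the ellipsoid method [25] within the affine space of the equality constraints. In polynomial time it gives a feasible rational Gram matrix with $q\ge1/\tau-\Delta$. The corresponding $r=1/q-2$ satisfies

$$
2/L\le r\le\tau-2+2L^2\Delta .
$$

*Discretization.* Fix $D$ and $s=s_D$, and note that $0.3\le s=O(\sqrt{\log2w})$. The quantities $G_\ell-s\sqrt r$ and $S_{k,a}$ are affine functions of at most $3n+L$ independent standard Gaussians. Their coefficients are polynomially bounded.

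Replace each Gaussian by a rounded quantile, so that it becomes uniform on a multiset of polynomially many grid points. Round the coefficients to the grid as well. An inverse-polynomial mesh ensures that, except with probability $\Delta$, all these affine functions change by at most $\Delta$. We mark the discretized quantities by hats.

Since $G_\ell$ has density less than $\frac12$, the events $\hat A_\ell$ and $A_\ell$ differ with probability at most $2\Delta$. In Eq. (8) we have $\mu\ge s\sigma$ and $\mu\ge s/(2\sqrt L)$. Consequently,

$$
\Pr[S_{k,a}-S_{k,b}\le2\Delta\mid A_\ell]\le\bar\Phi\big(s(1-2\Delta/\mu)\big)\le\bar\Phi(s)+2\sqrt L\,\Delta .
$$

Summing over the at most $2w$ comparisons gives

$$
\mathbb E\big[\mathbf 1_{\hat A_\ell}(D+1-\hat N_\ell)\big]\ge\tfrac12\bar\Phi(s\sqrt r)-O(w\sqrt L\,\Delta)\ge\tfrac12\bar\Phi\big(s\sqrt{\tau-2}\big)-\frac1L . \tag{10}
$$

*Conditional expectations.* Consider

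$$
\Psi=b_D\sum_\ell\pi_\ell\,\mathbf 1_{\hat A_\ell}(D+1-\hat N_\ell).
$$

This is a linear combination of $O(wL)$ indicators, each determined by at most two affine functions of the discretized variables. Their partial sums lie on a grid of polynomial size. Dynamic programming therefore computes their joint distribution exactly, also when some variables are fixed.

Fix the variables one at a time without decreasing the conditional expectation of $\Psi$. Give each qubit a label with the largest discretized score. By the bound (4), the random label replacements now hit expected weight at least $\Psi$. The replacements are independent, so conditional hitting probabilities are explicit products, and we fix the replacements one at a time too.

Do this for every $D$. By Eqs. (5) and (10), the best result hits weight at least $2/\Gamma-1/L$. As a last candidate, take a measurement that hits the heaviest observable, which has weight at least $1/L$. The larger of these two lower bounds is at least $1/\Gamma$. ∎

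## Appendix C: Details regarding the lower bound

The reduction starts from a long-code test in the style of Ref. [21], analyzed through Gaussian stability as in Ref. [22]. Such a test by itself controls only most of the observables, whereas the cover number concerns all of them.

To handle the exceptions, we take a noisy product, as in Ref. [23], and sample a sparse instance. The exceptional observables then lie in a forest and can be measured separately. This last step follows Łuczak's idea of recoloring a sparse exceptional set [24].

### 1. Analytic tools

Identify $F:\{\pm1\}^m\to\mathbb R$ with its multilinear extension. Write $F_\gamma(x)=F(\gamma x)$, with influences $\mathrm{Inf}_a(F_\gamma)=\sum_{S\ni a}\gamma^{2|S|}\hat F(S)^2$. Influences are convex in $F$. If $F$ takes values in $[0,1]$, each is at most $1$ and their sum is at most $1/(1-\gamma)$.

We use two published results.

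**Invariance principle** [26]. *Let $\xi$ be a finitely supported real random variable with mean $0$ and variance $1$. Let $0<\gamma<1$, $\eta>0$, and let $\psi$ be Lipschitz. There is $\kappa>0$, independent of $m$, with the following property. If $\sum_S\hat F(S)^2\le1$ and all influences of $F_\gamma$ are at most $\kappa$, then $\mathbb E\,\psi(F_\gamma)$ changes by at most $\eta$ when independent copies of $\xi$ are replaced by independent standard Gaussians.*

**Borell's inequality** [27]. *Let $f:\mathbb R^m\to[0,1]$ have Gaussian mean $\Phi(\theta)$. For $0<\alpha<1$, put $U_\alpha f(x)=\mathbb E f(\alpha x+\sqrt{1-\alpha^2}\,\mathbf g)$ with $\mathbf g$ standard Gaussian. Then, under the Gaussian measure,*

$$
\mathbb E\big[(U_\alpha f)^w\big]\le\mathbb E\Big[\Phi\Big(\frac{\theta+\alpha G}{\sqrt{1-\alpha^2}}\Big)^w\Big].
$$

Fix $q\in(0,\frac12)$ and $\lambda=q/(1-q)$. Throughout this appendix, $y$ has independent coordinates that equal $1$ with probability $q$ and $-\lambda$ otherwise. They have mean $0$ and variance $\lambda$.

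**Lemma 7.** *For every $\eta>0$ there are $\gamma<1$ and $\kappa>0$, depending only on $q,w,\eta$, such that the following holds. If $F:\{\pm1\}^m\to[0,1]$ has mean $\frac12$ and all influences of $F_\gamma$ are at most $\kappa$, then $\mathbb E[F(y)^w]\le\Lambda(w,1/q)+\eta$.*

*Proof.* Take $\gamma\in(\sqrt\lambda,1)$ and $\alpha=\sqrt\lambda/\gamma$. Let $\mathrm{cl}$ clip real numbers to $[0,1]$. We write $o(1)$ for errors that vanish as $\kappa\to0$, uniformly in $m$ and $F$.

Apply invariance to uniform signs with $\psi(t)=|t-\mathrm{cl}(t)|$. This shows that $f=\mathrm{cl}\circ F_\gamma$ is within $o(1)$ of $F_\gamma$ in Gaussian $L^1$. So $f$ has mean $\frac12+o(1)$, and $U_\alpha f$ is within $o(1)$ of $U_\alpha F_\gamma=F_{\sqrt\lambda}$.

Next apply invariance to $F_{\sqrt\lambda}$, with the variables $y/\sqrt\lambda$ and $\psi=\mathrm{cl}^w$. Since $F(y)\in[0,1]$, this gives $\mathbb E[F(y)^w]=\mathbb E[(U_\alpha f)^w]+o(1)$.

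Borell's bound is continuous in $(\theta,\alpha)$ and equals $\Lambda(w,1/q)$ at $(0,\sqrt\lambda)$. Choose $\gamma$ close to $1$, and then $\kappa$ small. ∎

### 2. The reduction

A *unique game* is a bipartite multigraph on $U\cup V$ with a permutation $\phi$ of $[R]$ on each edge $(u,v)$. A labeling $\chi$ satisfies the edge if $\phi(\chi(v))=\chi(u)$. The *value* is the largest satisfiable fraction of edges. The UGC states that for all $\eta,\eta'>0$ there is an $R$ for which distinguishing value at least $1-\eta$ from value at most $\eta'$ is NP-hard.

We may assume that the endpoint $v$ of a random edge is uniform on $V$. To arrange this, split each $v$ into $\deg(v)$ copies and let an edge choose a random copy. The value is unchanged.

**Constants.** Choose a rational $q\in(1/\tau,\frac12)$ close to $1/\tau$, and then a small rational $\eta>0$, such that $q'=q-(w+3)\eta$ satisfies

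$$
(1-\eta)q'\ge\frac1\tau,\qquad\frac{\Lambda(w,1/q)+3\eta}{1-\eta}\le\Lambda(w,\tau)+\zeta. \tag{11}
$$

Put $d=\lceil\eta^{-2}\rceil$ and $J=\lceil1/\eta\rceil$. Choose integers $H$ and then $K$ with

$$
(1-\eta)^H\le\eta,\qquad(8d^2w^4)^{H+3J+1}e^{-\eta^2K}\le\eta/210. \tag{12}
$$

Take $\gamma,\kappa$ from Lemma 7. Apply the UGC with completeness $1-\eta$ and soundness $\eta'<\eta\kappa^2(1-\gamma)/(4K)$.

**Base clauses.** The *base literals* are the elements of $\Omega=V\times\{\pm1\}^R$, with negation $-(v,x)=(v,-x)$. A *base clause* has $w$ slots, each holding a base literal. We draw it from the following distribution $\mathcal D$.

- With probability $\eta$, the clause is *blank*: its literals are independent and uniform.
- Otherwise, draw the left endpoint $u$ of a random edge, and draw $y\in\{1,-\lambda\}^R$. Independently for each slot, draw a random edge $(u,v,\phi)$ at $u$ and a string $x\in\{\pm1\}^R$ with independent coordinates and mean $y$. The slot holds $(v,x\circ\phi)$.

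In both cases, each single slot is uniform on $\Omega$.

**Observables.** Set

$$
B=\lceil\eta^{-2}\log|\Omega|\rceil,\qquad m_0=B(H+3J+1),\qquad N=\lceil20(dw^2)^{m_0}/\eta\rceil .
$$

The *literals* are the elements of $\Omega^K\times[N]$. Negation acts on all $K$ base literals and fixes the *copy index* in $[N]$. Introduce one qubit for each pair of opposite literals, and identify the two literals with the labels $X$ and $Z$ on that qubit. Thus $2n=N|\Omega|^K$.

A *clause* consists of $K$ independent base clauses, combined slot by slot, with an independent uniform copy index in each slot. Each slot is uniform on the $2n$ literals.

Sample $dn$ independent clauses. Their *incidence graph* joins each clause to the qubit of each of its slots. Delete every clause that lies on a cycle with at most $m_0$ clauses, where a repeated qubit counts as a cycle with one clause. The surviving clauses are distinct Pauli strings of weight $w$, and they form $\mathbf O$. Since $m_0=O(\log|V|)$, the construction takes polynomial time.

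Few clauses are deleted. There are at most $(dnw^2)^j$ ways to choose the clauses and slots of a rooted cycle with $j$ clauses. Each of the first $j-1$ coincidences of qubits has probability $1/n$. The last requires two copy indices to agree, which has conditional probability $1/N$. So the expected number of deletions is at most

$$
\sum_{j\le m_0}\frac nN(dw^2)^j\le\frac{\eta n}{10}.
$$

Hence $L\ge(1-\eta)dn$ with probability at least $0.9$.

### 3. Games of small value give large cover number

Suppose that the game has value at most $\eta'$. Changing $Y$ to $X$ loses no hits, so we consider only measurements in $\{X,Z\}^n$. Fix one. For $\omega\in\Omega^K$, let $f(\omega)$ be the fraction of the $N$ copies of $\omega$ that it makes true. Then $f(-\omega)=1-f(\omega)$.

Let $\vec u\in(U\cup\{\perp\})^K$ record the left vertices of the $K$ base clauses, with $\perp$ for a blank one. For $x=(x^1,\dots,x^K)\in\{\pm1\}^{K\times R}$, define

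$$
F^{\vec u}(x)=\mathbb E\,f(\omega^1,\dots,\omega^K).
$$

Here the $\omega^i$ are independent. If $u^i=\perp$, then $\omega^i$ is uniform. Otherwise $\omega^i=(v,x^i\circ\phi)$ for a random edge at $u^i$.

The function $F^{\vec u}$ has mean $\frac12$. Given $\vec u$ and $y\in\{1,-\lambda\}^{K\times R}$, the slots of a clause are independent. So a random clause is satisfied with probability $\mathbb E[F^{\vec u}(y)^w]$.

We claim that $F^{\vec u}_\gamma$ has an influence above $\kappa$ with probability at most $\eta$. Suppose not. Then we can fix an index $i$ and all $u^{i'}$ with $i'\ne i$ so that, with probability at least $\eta/K$ over $u^i\in U$, some coordinate $(i,a)$ has influence above $\kappa$. Give each such $u^i$ one such label $a$.

With these choices fixed,

$$
F^{\vec u}(x)=\mathbb E_{(u^i,v,\phi)}\,g^v(x^1,\dots,x^i\circ\phi,\dots,x^K),
$$

where the functions $g^v$ take values in $[0,1]$ and do not depend on $u^i$. By convexity, at least a $\kappa/2$ fraction of the edges at a labeled $u^i$ satisfy $\mathrm{Inf}_{(i,\phi^{-1}(a))}(g^v_\gamma)\ge\kappa/2$.

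Each $v$ has at most $2/(\kappa(1-\gamma))$ labels with influence this large in block $i$. Choosing one at random satisfies an expected fraction at least $\eta\kappa^2(1-\gamma)/(4K)>\eta'$ of the edges. This contradiction proves the claim.

By Lemma 7, the measurement satisfies a random clause with probability at most $\Lambda(w,1/q)+2\eta$. Apply Hoeffding's inequality and a union bound over measurements. Except with probability $2^ne^{-2\eta^2dn}\le0.1$, every measurement satisfies at most $(\Lambda(w,1/q)+3\eta)dn$ sampled clauses.

Take $\pi$ uniform in Eq. (1) and use Eq. (11). With probability at least $0.8$, we obtain $L\ge(1-\eta)dn$ and $\tau(\mathbf O)\ge1/(\Lambda(w,\tau)+\zeta)$.

### 4. Games of large value give small cover number

Suppose that $\chi$ satisfies a $1-\eta$ fraction of the edges. Call a base literal $(v,x)$ true if $x[\chi(v)]=1$. All literals of a base clause are true if it is not blank, its $w$ edges are satisfied, and $y[\chi(u)]=1$. This has probability at least $q-(w+1)\eta$.

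For $i\in[K]$, let $\mathbf p_i$ be the measurement that makes a literal true exactly when its $i$-th base literal is true. Call a clause *bad* if fewer than $q'K$ of these measurements satisfy it.

In the incidence graph of $\mathbf O$, a qubit has *level* $j$ if its distance to the nearest bad clause is $2j-1$. The level is infinite if no bad clause is reachable. The *core* consists of the clauses whose qubits all have level at most $J$.

**Lemma 8.** *With probability at least $0.9$, the incidence graph of the core is a forest.*

*Proof.* *Step 1: a cycle yields a small tree with many bad clauses.* Any cycle in the core has more than $m_0$ clauses. Along it, choose a path through $B$ *anchor* clauses, with $H+2J$ clauses between consecutive anchors. Join each anchor to a bad clause by a path of length at most $2J$. Mark these bad clauses $C_1,\dots,C_B$.

The union of all these paths is connected and has at most $m_0$ clauses, so it is a tree. Call the middle $H$ clauses between anchors $j$ and $j+1$ the *separators* of gap $j$. Their distance in the tree from every anchor exceeds $2J$. They are therefore unmarked, and each separates $C_1,\dots,C_j$ from $C_{j+1},\dots,C_B$.

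We bound the expected number of such trees in the sample before deletion.

*Step 2: counting.* Root the tree at a clause. Its *pattern* consists of a rooted ordered tree on its $m\le m_0$ clauses, the marks, and one gluing equation for each non-root clause. That equation says that a given slot of the clause equals a given slot of its parent, with a given sign.

There are at most $8^m(2w^2)^{m-1}$ patterns with $m$ clauses. We consider only those with separators as in Step 1, and fix a choice of separators for each. There are at most $(dn)^m$ choices of distinct sampled clauses. Since single slots are uniform, each choice satisfies the gluing equations with probability $(2n)^{1-m}$.

*Step 3: the marked clauses are unlikely to be all bad.* Condition on the gluing equations. They constrain the $K$ coordinates and the copy indices separately, so the coordinates remain independent.

Fix one coordinate. The probability of its gluing equations does not depend on which base clauses are blank. So each base clause is still blank independently with probability $\eta$. Reveal which separators are blank. By Eq. (12), each gap contains a blank separator with probability at least $1-\eta$, independently of the other gaps.

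On the assignments that satisfy the gluing equations, the conditional law of the base literals is proportional to a product with one factor per clause. Blank separators contribute constant factors. The parts of the tree left after their removal are therefore independent. Each marked base clause still has law $\mathcal D$: summing out the other clauses from the leaves towards it produces only constants, because single slots are uniform.

The clause $C_1$ and the marked clauses that follow a gap with a blank separator lie in different parts. Hence the number of marked base clauses satisfied in this coordinate stochastically dominates $\mathrm{Bin}(B,q'+\eta)$. The total over all coordinates dominates $\mathrm{Bin}(BK,q'+\eta)$.

If all marked clauses are bad, this total is less than $q'BK$. By Hoeffding's inequality, that has probability at most $e^{-2\eta^2BK}$.

*Step 4: summing.* The expected number of trees is at most

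$$
\sum_{m\le m_0}8^m(2w^2)^{m-1}(dn)^m(2n)^{1-m}e^{-2\eta^2BK}\le N|\Omega|^K(8dw^2)^{m_0}e^{-2\eta^2BK}.
$$

We have $|\Omega|^K\le e^{\eta^2BK}$ and $N\le21(dw^2)^{m_0}/\eta$. By Eq. (12), the right-hand side is at most

$$
\frac{21}\eta\Big[(8d^2w^4)^{H+3J+1}e^{-\eta^2K}\Big]^B\le0.1 .\qquad∎
$$

Suppose now that the core is a forest. By propagating along each tree, choose $\mathbf p^+\in\{X,Z\}^n$ so that the literals of each core clause are all true or all false. Let $\mathbf p^-$ be obtained by exchanging $X$ and $Z$. Every core clause is hit by $\mathbf p^+$ or by $\mathbf p^-$.

Draw $j\in[J]$, $i\in[K]$ and a sign, independently and uniformly. Measure the qubits of level at most $j$ according to $\mathbf p^\pm$, and all others according to $\mathbf p_i$.

Levels within a clause differ by at most one, so at most one value of $j$ splits a given clause. For any other $j$ there are two cases.

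- All its levels are at most $j$. Then the clause is in the core and is hit with probability $\frac12\ge q'$.
- All its levels exceed $j$. Then the clause is not bad and is hit with probability at least $q'$.

So every observable is hit with probability at least $(1-1/J)q'\ge1/\tau$. With probability at least $0.8$, the reduction therefore gives $L\ge(1-\eta)dn$ and $\tau(\mathbf O)\le\tau$. This proves Theorem 2(1). ∎

### 5. Proof of Theorem 2(2)

Suppose that such a protocol exists. Apply the reduction with $\zeta=\Lambda(w,\tau)$, padding the game so that $L$ is large. Run the protocol on the resulting list, and stop it if it exceeds its time or copy budget.

If $\tau(\mathbf O)\le\tau$, it fails with probability at most $1/L$ on every state. If $\tau(\mathbf O)\ge1/(2\Lambda(w,\tau))$, Lemma 2 shows that it fails with probability at least $\frac14L^{-1/2}$ on one of $\rho_0,\dots,\rho_L$.

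Each of these states is an efficiently samplable mixture of products of Pauli eigenstates. The protocol can therefore be simulated on them classically. Polynomially many repetitions estimate all $L+1$ failure probabilities within $1/L$, with high probability. This distinguishes the two cases, and so $\mathsf{NP}\subseteq\mathsf{BPP}$. ∎
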